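# Analysis of Kernel Networks with Fixed Centers and Trainable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which sets of centers make a radial basis function network a universal approximator when the centers are frozen and only the shapes and weights of the units are trained. For isotropic units this is a problem of Lin and Pinkus. We solve it in every dimension $d$ for diagonal, block diagonal and full metrics. With one length scale per coordinate, the smallest universal sets have exactly $2^d$ centers, and one further shape parameter lowers this number to $\Theta(d)$. For diagonal metrics and random centers in the unit cube, the number of centers needed to approximate a worst-case target is of order $(4/3)^d$.

We also classify the hypersurfaces of centers that fail to be universal, for every linear family of metrics that contains the identity and a matrix with simple spectrum. They are the hypersurfaces contained in a union of mutually orthogonal mirrors of the family. This proves the analogue of the Agranovsky–Quinto conjecture for these families.

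## 1 Introduction

Kernel models and radial basis function networks represent a function as a linear combination of units, each described by a center and a shape. The centers are often not optimized, but taken from the data or from a clustering step [11]. The shape is learned. It may be a single width, one length scale per coordinate as in automatic relevance determination [15], or a full Mahalanobis metric [14]. A recent model with per-coordinate widths and decoupled training is described in [7].

The classical universal approximation theorems [12] do not cover this situation, since they let the centers range over the whole space. Lin and Pinkus [9] asked which sets of centers are sufficient for isotropic units. Agranovsky and Quinto [2] answered this in the plane and conjectured an answer in higher dimensions.

Here we treat the same question for units with trainable metrics. The main tool is the behavior of Gaussian units as the metric, or a part of it, tends to zero. Section 2 collects the background, Section 3 introduces the model, and Section 4 answers three questions (see also Table 1):

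1. **Prescribed centers.** Which sets are universal for diagonal, block diagonal or full metrics, and how small can they be? Section 4.1 gives a necessary and sufficient condition and an approximation rate.
2. **Random centers.** How many centers are needed on a fixed domain if they are sampled from it? Section 4.2 finds the threshold for the cube.
3. **General families of metrics.** What changes when shape parameters are added or removed? Section 4.3 treats finite sets and hypersurfaces of centers.

| Family of metrics | Size of the smallest universal set | Reference |
|---|---|---|
| fewer than $d$ parameters | infinite | Proposition 3 |
| diagonal | $2^d$ | Corollary 6 |
| diagonal plus multiples of $\mathbf 1\mathbf 1^\top$ | between $\lfloor d/2\rfloor+1$ and $2d+2$ | Theorem 9 |
| $k$ full diagonal blocks | $2^k$ | Corollary 6 |

*Table 1: Number of centers needed for universality in $\mathbb R^d$.*

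The isotropic problem for $d\ge3$ is not solved here.

## 2 Kernel methods and radial basis function networks

Throughout, a *measure* is a real signed Borel measure with compact support. It *annihilates* a function $f$ if $\int f\,d\mu=0$.

### 2.1 Approximation with radial kernels

A radial kernel has the form $\varphi(\eta\|x-a\|)$, with a continuous profile $\varphi:[0,\infty)\to\mathbb R$, a center $a$ and a shape parameter $\eta>0$. We impose the following condition, which also appears in [17].

**Assumption 1.** The functions $t\mapsto\varphi(\eta t)$, $\eta>0$, span a dense subspace of $C([0,1])$.

The Gaussian, Matérn, Wendland and inverse multiquadric profiles satisfy it by the next lemma, which is proved in the appendix.

**Lemma 1.** Let $\varphi$ be continuous, bounded and nonconstant, with $\varphi(0)\ne0$ and $|\varphi(t)-\varphi(0)|\le Ct^\delta$ for some $\delta>0$. Then Assumption 1 holds.

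### 2.2 Universal approximation with restricted centers

A set $S$ of centers is *universal* if the units centered in $S$ span a dense subspace of $C(\Omega)$ for every compact $\Omega\subset\mathbb R^d$.

For isotropic units, $S$ is universal if no nonzero harmonic polynomial vanishes on it [9]. In the plane, every non-universal set lies in the union of a finite set and a system of concurrent lines at equal angles [2]. The conjecture of [2] states that in any dimension a non-universal set lies in the union of two sets: a translated zero set of a homogeneous harmonic polynomial, and an algebraic set of dimension at most $d-2$.

### 2.3 Related work

Partial results on the isotropic conjecture are proved in [1, 4], under conditions on the surface of centers or on the support of an annihilating measure. Isotropic networks with finitely many centers, on suitably restricted domains, are studied in [8]. Pinkus and Wajnryb [13] consider functions of shifts and dilations of a fixed polynomial, but do not prescribe a general set of shifts. Radon transforms over quadrics are analyzed microlocally in [3].

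The closest result for anisotropic units is due to Wenzel, Santin and Haasdonk [17]. They show that two centers suffice for the units $\varphi(|\langle w,x-a\rangle|)$. These are limits of units with a full metric, so the sufficiency of two centers for $k=1$ below follows from their work. Taking tensor products of the one-dimensional case shows that the $2^d$ vertices of a box are universal for diagonal metrics. We are not aware of earlier lower bounds for diagonal metrics, or of a description of their universal sets.

Several standard ideas enter the proofs. Polynomials arise as flat limits of kernels [5], and approximation rates follow from polynomial reproduction as in [10]. Theorem 8 uses the analysis of the randomized Kaczmarz method [16] and a dimension count over Følner sets, as in [6]. Proposition 3 and Theorem 9(a) extend known isotropic statements, see [1, Section 4] and [9].

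## 3 Kernel networks with trainable metrics

### 3.1 Setup

A *family of metrics* is a linear space $\mathcal M$ of real symmetric $d\times d$ matrices that contains $I$. We write $\mathcal M_+$ for its positive definite elements, $\mathcal M_{\mathbb C}$ for its complexification, and $q_M(x)=x^\top Mx$. For a nonempty $S\subset\mathbb R^d$, the networks with centers in $S$ form the space

$$\mathcal N(S)=\operatorname{span}\Big\{\varphi\big(\sqrt{q_M(\,\cdot-a)}\big):\ a\in S,\ M\in\mathcal M_+\Big\}.$$

Each unit has its own metric, and several units may share a center. Universality of $S$ now refers to this space.

### 3.2 Annihilating measures

To a measure $\mu$ we attach the entire function

$$v(\xi,M)=\int \exp\big(\langle\xi,x\rangle-\tfrac12q_M(x)\big)\,d\mu(x),\qquad \xi\in\mathbb C^d,\ M\in\mathcal M_{\mathbb C}.$$

Its derivative with respect to $M$ in a direction $K\in\mathcal M$ satisfies

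$$\partial_Kv=-\tfrac12\,q_K(\partial_\xi)\,v. \tag{1}$$

If $\mu\neq0$, then $v(\cdot,M)\not\equiv0$ for every $M$, by injectivity of the Laplace transform. The *fibers at $a$* are the level sets of the map $x\mapsto(q_M(x-a))_{M\in\mathcal M}$.

**Proposition 2.** For $a\in\mathbb R^d$ and a measure $\mu$, the following are equivalent.

- (a) $\mu$ annihilates all units with center $a$.
- (b) $v(Ma,M)=0$ for all $M\in\mathcal M_{\mathbb C}$.
- (c) $\mu$ annihilates every continuous function that is constant on the fibers at $a$.

*Proof.* We have
$$\int e^{-q_M(x-a)/2}\,d\mu(x)=e^{-q_M(a)/2}\,v(Ma,M).$$
If (a) holds, Assumption 1 shows that this integral vanishes for $M\in\mathcal M_+$. Analytic continuation gives (b).

The functions $e^{-q_M(\cdot-a)/2}$, $M\in\mathcal M$, span a unital algebra that separates the fibers. Hence (b) implies (c) by the Stone–Weierstrass theorem. Finally, (c) contains (a). ∎

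Define
$$\Sigma(\mu)=\{a\in\mathbb C^d:\ v(Ma,M)=0\text{ for all }M\in\mathcal M_{\mathbb C}\}.$$
This set is algebraic, because the Taylor coefficients of $v(Ma,M)$ in $M$ are polynomials in $a$. It is a proper subset of $\mathbb C^d$ if $\mu\ne0$.

The Hahn–Banach theorem gives two consequences. First, $S$ is non-universal if and only if $S\subset\Sigma(\mu)$ for some $\mu\ne0$. Second, on each compact set, the closure of $\mathcal N(\{a\})$ contains all functions described in (c).

### 3.3 Limitation of small families

The centers and the metrics together must provide at least $d$ degrees of freedom.

**Proposition 3.** Let $r=\dim\mathcal M$, and let $S$ lie in a real algebraic set $V$ of dimension $s$. If $r+s<d$, then $\mathcal N(S)$ is not dense in $C(\Omega)$ for any compact $\Omega$ with nonempty interior.

*Proof.* Consider the operators $\mathcal D=\sum_{|\alpha|,|\beta|\le n}c_{\alpha\beta}\,x^\alpha\partial^\beta$ with real coefficients. They form a space whose dimension is of order $n^{2d}$. We have
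$$\mathcal D\,e^{-q_M(x-a)/2}=p_{\mathcal D}(x,M,a)\,e^{-q_M(x-a)/2},$$
where $p_{\mathcal D}$ is a polynomial of degree at most $3n$ that depends linearly on $\mathcal D$.

The restrictions of such polynomials to $\mathbb R^d\times\mathcal M\times V$ form a space of dimension $O(n^{d+r+s})$. For large $n$, some $\mathcal D\ne0$ therefore has $p_{\mathcal D}=0$ on this set.

Choose a smooth $\psi$ supported in the interior of $\Omega$ with $\mathcal D^\top\psi\ne0$, where $\mathcal D^\top$ is the formal adjoint. The measure $(\mathcal D^\top\psi)\,dx$ satisfies Proposition 2(b) for all $a\in S$. ∎

In particular, no finite set is universal if $r<d$.

## 4 Analysis of approximation properties

### 4.1 Universal approximation with prescribed centers

In this subsection we split the coordinates into blocks, $x=(x_1,\dots,x_k)$, and take for $\mathcal M$ all symmetric block diagonal matrices. Full metrics correspond to $k=1$ and diagonal metrics to $k=d$.

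The group $G=\{\pm1\}^k$ acts by $\varepsilon x=(\varepsilon_1x_1,\dots,\varepsilon_kx_k)$. Since $x_jx_j^\top$ determines $x_j$ up to sign, the fibers at $a$ are the sets $a+Gy$. Define

$$A_S(\xi)=\big(e^{-\langle a,\varepsilon\xi\rangle}\big)_{a\in S,\ \varepsilon\in G},\qquad\xi\in\mathbb R^d.$$

Let $L(\xi)=v(\xi,0)$ be the Laplace transform of $\mu$. Then $\mu$ annihilates the units at $a$ if and only if

$$\sum_{\varepsilon\in G}e^{-\langle a,\varepsilon\xi\rangle}L(\varepsilon\xi)=0\qquad\text{for all }\xi. \tag{2}$$

Indeed, the left side is the Laplace transform of the sum of the images of $\mu$ under the maps $x\mapsto\varepsilon(x-a)$. This sum vanishes exactly when Proposition 2(c) holds.

**Theorem 4 (Universal sets for block diagonal metrics).** The following are equivalent.

- (a) $S$ is universal.
- (b) Networks in $\mathcal N(S)$ interpolate arbitrary values on every finite subset of $\mathbb R^d$.
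- (c) $A_S(\xi)$ has rank $2^k$ for some $\xi$.
- (d) There are $S_0\subset S$ with $|S_0|=2^k$ and an integer $m_0\ge0$ with the following property. For every $n$, each polynomial of degree at most $n$ equals $\sum_{a\in S_0}p_a(x-a)$ for some $G$-invariant polynomials $p_a$ of degree at most $n+m_0$.

*Proof.* **(c) ⇒ (d).** Choose $S_0$ such that $D(\xi)=\det A_{S_0}(\xi)\not\equiv0$, and put
$$h_a(x,\xi)=\sum_{\varepsilon\in G} e^{\langle\varepsilon\xi,\,x-a\rangle}.$$
The vector $(h_a)_{a\in S_0}$ is the product of $A_{S_0}(\xi)$ with $(e^{\langle\varepsilon\xi,x\rangle})_\varepsilon$. By Cramer's rule, there are entire functions $C_a$ with

$$D(\xi)\,e^{\langle\xi,x\rangle}=\sum_{a\in S_0}C_a(\xi)\,h_a(x,\xi). \tag{3}$$

Let $D_0$ be the lowest nonzero homogeneous Taylor term of $D$, and let $m_0$ be its degree. For a polynomial $p$ of degree at most $n+m_0$, apply $p(\partial_\xi)$ to (3) at $\xi=0$. The right side becomes a sum of the form required in (d). The left side becomes $D(\partial_x)p$.

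The operator $D_0(\partial)$ maps the forms of degree $j+m_0$ onto those of degree $j$, since its adjoint is the injective multiplication by $D_0$. The remaining terms of $D(\partial)$ lower the degree further. By induction on the degree, $D(\partial)p$ runs through all polynomials of degree at most $n$.

**(d) ⇒ (a).** This follows from Proposition 2 and the Weierstrass theorem.

**(a) ⇒ (b).** A dense subspace of a finite-dimensional space is the whole space.

**(b) ⇒ (c).** Suppose that the maximal rank of $A_S(\xi)$ is $\rho<2^k$. Take a $\rho\times\rho$ minor that does not vanish identically, and adjoin one further column. The resulting cofactors, completed by zeros, form a nonzero vector $(c_\varepsilon(\xi))_{\varepsilon\in G}$ of real exponential sums with
$$\sum_\varepsilon e^{-\langle a,\varepsilon\xi\rangle}c_\varepsilon(\xi)=0\qquad\text{for all }a\in S\text{ and all }\xi. \tag{4}$$

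To obtain a solution of (2), we average over $G$, as in the proof of Hilbert's Theorem 90. For $b\in\mathbb R^d$ set
$$L(\xi)=\sum_{\delta\in G}c_\delta(\delta\xi)\,e^{\langle b,\delta\xi\rangle},\qquad\text{so that}\qquad L(\varepsilon\xi)=\sum_{\delta\in G}c_{\varepsilon\delta}(\delta\xi)\,e^{\langle b,\delta\xi\rangle}.$$
Evaluate (4) at $\delta\xi$, multiply by $e^{\langle b,\delta\xi\rangle}$ and sum over $\delta$. This gives (2) for every $a\in S$.

If all blocks of $b$ are large, different $\delta$ contribute disjoint sets of exponents, so $L\not\equiv0$. Thus $L$ is the Laplace transform of a nonzero finitely supported measure that annihilates $\mathcal N(S)$. Interpolation fails on its support. ∎

The minors of $A_S$ are analytic. For finite $S$, condition (c) can therefore be decided, with probability one, by a single rank computation at a random $\xi$. It holds in particular when the centers have no ties.

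**Lemma 5.** Let $|S|=2^k$, and suppose that for each $j$ the blocks $a_j$, $a\in S$, are pairwise distinct. Then $\det A_S\not\equiv0$.

*Proof.* Up to a nonzero factor, the row of $a$ is $\bigotimes_{j=1}^k(1,e^{2\langle a_j,\xi_j\rangle})$. Let $D_k(S)$ be the determinant of these rows. We use induction on $k$, starting from $D_0=1$.

Choose $u$ such that the numbers $\langle a_k,u\rangle$ are distinct, and set $\xi_k=tu$. Laplace expansion along the two halves of the columns gives
$$D_k(S)=\sum_{T\subset S,\ |T|=2^{k-1}}\pm\exp\Big(2t\sum_{a\in T}\langle a_k,u\rangle\Big)\,D_{k-1}(T)\,D_{k-1}(S\setminus T).$$
Exactly one $T$ has the largest exponent. Its coefficient is a product of two nonzero analytic functions of $\xi_1,\dots,\xi_{k-1}$, so $D_k(S)\not\equiv0$. ∎

A *flat* is a set obtained by fixing some of the blocks, possibly none, and leaving the others free.

**Corollary 6.**

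- (a) Every universal set has at least $2^k$ elements and contains a universal subset with exactly $2^k$ elements. Every set as in Lemma 5 is universal.
- (b) Replace each irreducible component of the real Zariski closure of $S$ by the smallest flat containing it. Then $S$ is universal if and only if this finite union of flats is universal.
- (c) If the Zariski closure of $S$ is irreducible, for instance if $S$ is a connected real-analytic manifold, then $S$ is universal if and only if no block is constant on $S$.

*Proof.* Part (a) follows from Theorem 4 and Lemma 5.

For (b), let $\mu$ annihilate $\mathcal N(S)$. Since $\Sigma(\mu)$ is algebraic, it contains each component $Z$. Let $J$ be the set of blocks that are not constant on $Z$. By irreducibility, finitely many sets $\{x_j=c\}$ with $j\in J$ cannot cover $Z$. We can therefore choose $2^{|J|}$ points of $Z$ whose $j$-th blocks are pairwise distinct for every $j\in J$.

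The rows belonging to points of the flat of $Z$ lie in a space of dimension $2^{|J|}$, because their other tensor factors are fixed. By Lemma 5, the rows of the chosen points span this space for almost every $\xi$. So (2) holds for every $a$ in the flat, which proves (b).

For (c), note that $\mathbb R^d$ is universal by (a). A flat contained in $\{x_j=c\}$ is not, since its units are annihilated by every measure that is odd under $x_j\mapsto2c-x_j$. ∎

For the Gaussian, every universal set also attains the rate $n^{-s/d}$, which is the standard rate for freely placed units [10].

**Corollary 7.** Let $\varphi(t)=e^{-t^2}$, let $S$ be universal, and let $s\in\mathbb N$. There is $C=C(S,s,d)$ such that every $f\in C^s([0,1]^d)$ is approximated by a network in $\mathcal N(S)$ with at most $n$ units, with uniform error at most $Cn^{-s/d}\|f\|_{C^s}$.

The proof is in the appendix.

### 4.2 Universal approximation with random centers

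The lower bound $2^d$ concerns all compact sets at once. On one fixed domain, fewer centers may be enough. For diagonal metrics on $\Omega=[0,1]^d$, a single center at a corner suffices, because its fibers meet $\Omega$ in single points. Centers sampled from $\Omega$ behave differently.

**Assumption 2.** The metrics are diagonal, and $S$ consists of $N$ independent uniform points of $\Omega=[0,1]^d$.

Let $V_S$ be the closure of $\mathcal N(S)$ in $L^2(\Omega)$.

**Theorem 8 (Threshold for random centers).** Under Assumption 2,
$$1-N\left(\tfrac34\right)^d\ \le\ \sup_{\|f\|_{L^2}=1}\mathbb E\operatorname{dist}(f,V_S)^2\ \le\ \Big(1-\left(\tfrac34\right)^d\Big)^N .$$
Moreover, $\mathcal N(S)$ fails to be dense in $C(\Omega)$ with probability at least $1-N(3/4)^d$.

*Proof of the upper bound.* For $t\in[0,1]$, let $P_t$ be the orthogonal projection of $L^2([0,1])$ onto the functions of $|x-t|$. Thus $P_tf(x)=\frac12(f(x)+f(2t-x))$ if $2t-x\in[0,1]$, and $P_tf(x)=f(x)$ otherwise. For fixed $x$, the first case occurs for $t$ in an interval of length $1/2$. Hence
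$$\int_0^1P_tf\,dt=\tfrac34f+\tfrac14\int_0^1f .$$

The projection $P_a=\bigotimes_jP_{a_j}$ therefore satisfies $\mathbb EP_a\succeq(3/4)^dI$. By Proposition 2, its range lies in $V_{\{a\}}$.

Enumerate the centers as $a^1,\dots,a^N$, and set $f_0=f$ and $f_i=(I-P_{a^i})f_{i-1}$. Then $f-f_N\in V_S$. Since $a^i$ is independent of $f_{i-1}$,
$$\mathbb E\|f_i\|^2=\mathbb E\big(\|f_{i-1}\|^2-\langle f_{i-1},P_{a^i}f_{i-1}\rangle\big)\le\big(1-(3/4)^d\big)\,\mathbb E\|f_{i-1}\|^2.$$
Iterating gives the claim. ∎

The lower bound and the last statement are proved in the appendix.

**Remark.** With full metrics, two random centers are almost surely universal. With diagonal metrics, $2^d$ random centers are almost surely universal by Lemma 5. For $N$ between $(4/3)^d$ and $2^d$, Theorem 8 controls each fixed target, but it does not decide density in $C(\Omega)$.

### 4.3 Universal approximation with general families of metrics

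We now let $d\ge2$ and write $x_j$ for single coordinates.

#### 4.3.1 Finite sets of centers

Diagonal metrics are the worst case among all families whose forms have no common complex zero. One additional parameter removes the exponential dependence on $d$.

**Theorem 9.**

- (a) If the forms $q_M$, $M\in\mathcal M$, have no common zero in $\mathbb C^d\setminus\{0\}$, then almost every set of $2^d$ centers is universal.
- (b) Let $\mathcal M$ be spanned by the diagonal matrices and $\mathbf 1\mathbf 1^\top$. Then almost every set of $2d+2$ centers is universal, and no set of at most $d/2$ centers is universal.

The proof is in the appendix.

#### 4.3.2 Hypersurfaces of centers

For isotropic units and $d\ge3$, many curved cones are non-universal. We show that a second shape parameter in general position excludes all curved hypersurfaces.

**Assumption 3.** $\mathcal M$ contains a matrix $\Lambda$ with distinct eigenvalues $\lambda_1,\dots,\lambda_d$.

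We choose orthonormal coordinates in which $\Lambda$ is diagonal.

**Lemma 10.** Under Assumption 3, let $\mu\ne0$, and let $P\in\mathbb C[x]$ be irreducible with $\{P=0\}\subset\Sigma(\mu)$. Then $P$ is a constant multiple of $x_i-c$ for some $i$ and some $c\in\mathbb C$.

*Proof.* Restrict $v$ to the matrices $M=\alpha I+\beta\Lambda$. Their diagonal entries $m_j=\alpha+\beta\lambda_j$ are pairwise non-proportional linear forms in $(\alpha,\beta)$. Let $n_j$ be the degree of $P$ in $x_j$.

**Step 1: $P$ contains the monomial $\prod_jx_j^{n_j}$.** Consider the polynomial
$$\widetilde P(\xi,\alpha,\beta)=\Big(\prod_jm_j^{n_j}\Big)\,P(\xi_1/m_1,\dots,\xi_d/m_d).$$
It is not divisible by any $m_j$, because on $\{m_j=0\}$ the terms of degree $n_j$ in $\xi_j$ survive. Hence the points with $\prod_jm_j\ne0$ are dense in $\{\widetilde P=0\}$. The function $v$ vanishes at these points, so it vanishes on all of $\{\widetilde P=0\}$.

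If the monomial were absent, then $\widetilde P(\xi,0,0)\equiv0$. This would give $v(\cdot,0)\equiv0$, which contradicts $\mu\ne0$.

**Step 2: every $n_i$ is at most one.** Fix $i$ with $n_i\ge1$, and use $m=m_i$ and $\tau=\beta$ as parameters. Then $M=mI+\tau K$ with $K=\Lambda-\lambda_iI$. A prime denotes omission of the $i$-th coordinate, so that $K'$ is invertible. By (1),
$$\partial_mv=-\tfrac12\Delta_\xi v,\qquad\partial_\tau v=-\tfrac12\,q_{K'}(\partial_{\xi'})\,v. \tag{5}$$

Expand $v$ in powers of $(\xi_i,m)$, with coefficients that are entire in $(\xi',\tau)$. Let $h$ be the lowest nonzero homogeneous part, and let $\ell$ be its degree. The terms of degree $\ell-2$ in the first equation of (5) give $\partial_{\xi_i}^2h=0$. Thus
$$h=m^\ell\,h_0(\xi',\tau)+m^{\ell-1}\xi_i\,h_1(\xi',\tau),$$
with $h_1=0$ if $\ell=0$. The second equation of (5) involves neither $\xi_i$ nor $m$, so both $h_0$ and $h_1$ satisfy it.

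Let $P(a)=0$. Divide the identity $v(Ma,M)=0$ by $m^\ell$ and let $m\to0$. This yields
$$h_0(\tau K'a',\tau)+a_i\,h_1(\tau K'a',\tau)=0\qquad\text{for all }\tau. \tag{6}$$

Since $P$ is irreducible, for generic $a'$ it has $n_i$ distinct roots in the variable $x_i$. If $h_1\equiv0$, then (6) forces $h_0\equiv0$, which contradicts $h\neq0$. So $h_1\not\equiv0$, and (6) determines the root $a_i$ uniquely for generic $a'$. Hence $n_i=1$.

**Step 3: $P$ is linear.** Let $J=\{j:n_j=1\}$, fix $i\in J$, and write $P=A(x')x_i+B(x')$. All monomials of $A$ and $B$ divide $\prod_{j\in J\setminus\{i\}}x_j$. By Step 1, this monomial occurs in $A$. Choose $c$ such that it does not occur in $B_1=B+cA$.

Where $A(a')\ne0$, the root is $a_i=c-B_1(a')/A(a')$. So (6) becomes
$$(h_0+ch_1)(\xi',\tau)=\frac{B_1(a')}{A(a')}\,h_1(\xi',\tau),\qquad a'=(K')^{-1}\xi'/\tau. \tag{7}$$

Fix $\xi'$ with nonzero coordinates and let $\tau\to0$. Either $B_1=0$ or $\deg B_1<\deg A$, and the leading form of $A$ is a monomial. The quotient in (7) therefore tends to zero, and $(h_0+ch_1)(\cdot,0)\equiv0$.

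By the second equation of (5), all $\tau$-derivatives of $h_0+ch_1$ then vanish at $\tau=0$. Thus $h_0+ch_1\equiv0$. Since $h_1\not\equiv0$, equation (7) gives $B_1=0$. So $P=A\cdot(x_i-c)$, and irreducibility forces $A$ to be constant. ∎

Call $X\subset\mathbb R^d$ a *cross* if it is a union, possibly empty, of mutually orthogonal affine hyperplanes whose normals are common eigenvectors of all matrices in $\mathcal M$.

**Theorem 11 (Non-universal hypersurfaces).** Under Assumption 3, every non-universal set is contained in the union of a cross and a real algebraic set of dimension at most $d-2$. A $C^1$ hypersurface is non-universal if and only if it is contained in a cross.

*Proof.* Let $S\subset\Sigma(\mu)$ with $\mu\ne0$. By Lemma 10, the components of $\Sigma(\mu)$ of dimension $d-1$ are hyperplanes $\{x_i=c\}$. The real points of the other components form an algebraic set of dimension at most $d-2$. Only hyperplanes with real $c$ contain real points. Fix one of them.

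We first show that the unit vector $e_i$ is a common eigenvector. For $M\in\mathcal M_+$ and $w\perp e_i$, use the metric $tM$ and the center $ce_i+w/t$ in Proposition 2(b). Letting $t\to0$ gives $v(Mw,0)=0$.

A nonzero entire function vanishes on only finitely many hyperplanes through the origin, since each of them gives a factor of its lowest Taylor term. As $\mathcal M_+$ is connected and contains $I$, it follows that $Me_i^\perp=e_i^\perp$ for all $M\in\mathcal M_+$. So $e_i$ is an eigenvector of every matrix in $\mathcal M$.

Next we show that $c$ is determined by $i$. The measure $\mu$ annihilates the functions
$$\exp\big(-t\|x-ce_i\|^2+\langle w,x\rangle\big),\qquad t>0,\ w\perp e_i,$$
since they are multiples of Gaussians centered on the hyperplane. They span a nowhere vanishing algebra that separates the orbits of the reflection in $\{x_i=c\}$. By the Stone–Weierstrass theorem, $\mu$ is odd under this reflection. If it were also odd about a parallel hyperplane, it would be periodic, which is impossible for a nonzero measure with compact support. This proves the first statement.

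An algebraic set of dimension at most $d-2$ is nowhere dense in a $C^1$ hypersurface. Since a cross is closed, a non-universal $C^1$ hypersurface lies in a cross.

Conversely, given a cross, there is a nonzero finitely supported measure that is odd under each of its commuting reflections. A unit centered on one of its hyperplanes is even under the corresponding reflection, so this measure annihilates it. ∎

## 5 Conclusion and Outlook

We determined the universal sets of centers for diagonal, block diagonal and full metrics in every dimension. Per-coordinate length scales can replace the optimization of centers only at an exponential price: $2^d$ centers for universality, and order $(4/3)^d$ random centers on the cube. A single coupling parameter makes a linear number sufficient. For families containing a matrix with simple spectrum, we also found all non-universal hypersurfaces.

Some questions remain open. Lemma 10 uses a metric that degenerates in exactly one direction, so it does not apply to isotropic units. For general families, non-universal sets of dimension at most $d-2$ are not classified. Finally, the construction in Corollary 7 uses large coefficients, and rates under a bound on the weights would require a different argument.

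## A Further proofs

### Proof of Lemma 1

Let $\nu$ be a measure on $[0,1]$ that annihilates all dilates of $\varphi$. Put $\psi(t)=\varphi(t)-\varphi(2t)$, so that $|\psi(t)|\le C'\min(t^\delta,1)$. We have $\psi\not\equiv0$, since otherwise $\varphi(t)=\lim_j\varphi(2^{-j}t)=\varphi(0)$ for all $t$.

The Mellin transform $\Psi(z)=\int_0^\infty\psi(u)u^{-z-1}du$ is thus holomorphic and not identically zero for $0<\operatorname{Re}z<\delta$. In this strip, Fubini's theorem gives
$$0=\int_0^\infty\eta^{-z-1}\int\psi(\eta t)\,d\nu(t)\,d\eta=\Psi(z)\int t^z\,d\nu(t).$$
By analytic continuation, $\int t^z\,d\nu=0$ whenever $\operatorname{Re}z>0$. So $\nu$ is a multiple of the point mass at $0$, and $\varphi(0)\ne0$ forces $\nu=0$. ∎

### Proof of Corollary 7

A $G$-invariant monomial has even degree in each block, so it is a product of forms $q_M$. By polarization, the powers $q_M^j$ span the invariant forms of degree $2j$.

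Fix $m$ and let $T=\binom{2m+d-1}{d-1}$. For each $j\le m$, the tuples $(M_1,\dots,M_T)$ whose powers $q_{M_t}^j$ span these forms make up a nonempty Zariski open subset of $\mathcal M^T$. Hence some tuple in $\mathcal M_+^T$ works for all $j\le m$.

Let $q=q_{M_t}(\cdot-a)$. Uniformly on the cube,
$$e^{-\eta q}\Big(\frac{1-e^{-\eta q}}{\eta}\Big)^j\longrightarrow q^j\qquad\text{as }\eta\to0.$$
For all $0\le j\le m$, the left side is a combination of the same $m+1$ units $e^{-l\eta q}$, $1\le l\le m+1$.

By Theorem 4(d), every polynomial of degree at most $2m-m_0$ is therefore a uniform limit of networks with $2^kT(m+1)=O(m^d)$ units. By Jackson's theorem, such polynomials approximate $f$ with error $O(m^{-s})\|f\|_{C^s}$. Choosing $m$ of order $n^{1/d}$ proves the claim. ∎

### Proof of the lower bound in Theorem 8

For $a\in\Omega$ put $w(a)=\prod_j\max(a_j,1-a_j)$. Let $g_m$ be the random function with independent uniform signs on the $m^d$ congruent subcubes of $\Omega$. We show that, for every fixed finite $S\subset\Omega$,
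$$\liminf_{m\to\infty}\ \mathbb E\operatorname{dist}(g_m,V_S)^2\ \ge\ 1-\sum_{a\in S}w(a). \tag{8}$$

**1. Almost invariant sets of isometries.** For each $j$, fix a $\mathbb Z$-basis of the subgroup of $\mathbb R$ generated by the numbers $2a_j$, $a\in S$. Let $F_R$ be the set of maps $x\mapsto\varepsilon x+b$, where $\varepsilon\in G=\{\pm1\}^d$ and each $b_j$ has integer coefficients in $[-R,R]$ in the $j$-th basis.

Let $G_a$ be the group of maps $x\mapsto a+\varepsilon(x-a)$. There is $R_0$, independent of $R$, such that $G_aF_R\subset F_{R+R_0}$ for all $a\in S$. Consequently, at most $2^{-d}|F_{R+R_0}|$ cosets $G_a\gamma$ meet $F_R$. Also, $|F_{R+R_0}|/|F_R|\to1$ as $R\to\infty$.

**2. Finite annihilators.** For $x\in\mathbb R^d$, let $I_x=\{\gamma\in F_R:\gamma x\in\Omega\}$. Let $W_x\subset\mathbb R^{I_x}$ consist of the vectors whose sum over each set $I_x\cap G_a\gamma$, $a\in S$, is zero. Let $\Pi_x$ be the orthogonal projection onto $W_x$.

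A unit centered at $a$ is $G_a$-invariant. So for $u\in\mathcal N(S)$, the vector $(u(\gamma x))_{\gamma\in I_x}$ is orthogonal to $W_x$. It follows that
$$\sum_{\gamma\in I_x}|g_m-u|^2(\gamma x)\ \ge\ \big\|\Pi_x\,(g_m(\gamma x))_{\gamma\in I_x}\big\|^2 .$$

The integral of the left side over $x\in\mathbb R^d$ is $|F_R|\,\|g_m-u\|_{L^2(\Omega)}^2$, and the right side does not depend on $u$. For almost every $x$, the points $\gamma x$ are distinct, so for large $m$ they lie in different subcubes. The expectation of the right side is then $\dim W_x$. Fatou's lemma yields
$$|F_R|\,\liminf_m\mathbb E\operatorname{dist}(g_m,V_S)^2\ \ge\ \int\dim W_x\,dx.$$

**3. Counting.** The dimension of $W_x$ is at least $|I_x|$ minus the number of pairs $(a,G_a\gamma)$ for which the coset meets $I_x$. We have $\int|I_x|\,dx=|F_R|$.

A coset $G_a\gamma$ can meet $I_x$ only if it meets $F_R$ and $x\in\gamma^{-1}G_a\Omega$. The latter set has volume $2^dw(a)$. Therefore
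$$\int\dim W_x\,dx\ \ge\ |F_R|-|F_{R+R_0}|\sum_{a\in S}w(a).$$
Dividing by $|F_R|$ and letting $R\to\infty$ proves (8).

**4. Random centers.** A uniform point $a$ satisfies $\mathbb Ew(a)=(3/4)^d$. Take the expectation of (8) over $S$ and apply Fatou's lemma again. Since $g_m$ is independent of $S$ and $\|g_m\|_{L^2}=1$, the lower bound follows.

If $\sum_{a\in S}w(a)<1$, then (8) shows that $\mathcal N(S)$ is not dense in $L^2(\Omega)$, and hence not in $C(\Omega)$. By Markov's inequality, this event has probability at least $1-N(3/4)^d$. ∎
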